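# Adaptive Submodular Bandits Without the Independence Assumption

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for learning to maximize an adaptive submodular function have relied on independent item states. We remove this assumption in the model of Gabillon *et al.* (2014), where states are binary and an item adds value only in state 1. Consider any unknown full-support distribution under which the objective is adaptive submodular. In $n$ episodes with $L$ items, a simple algorithm earns $\alpha$ times the return of the optimal adaptive policy, up to a regret of $3\sqrt{nL\log L}$. If the conditional probabilities of state 1 are at most $\bar p$, then $\alpha \ge (1-1/e)(1-\bar p)/2$. In general, $\alpha=\Omega(1/\sqrt{\min\{K,B\}})$, where $K$ is the budget and $B$ bounds the conditional log-odds.

The result rests on a structural theorem: adaptive submodularity itself limits what a policy can gain from correlation. In particular, the worst-case adaptivity gap of the model is $\Theta(\sqrt K)$. We also show that, without independence, neither the approximation factor nor the dependence on $L$ can be removed.

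## 1 Introduction

Adaptive submodularity (Golovin and Krause 2011) guarantees that a greedy policy is near optimal when items are chosen one at a time and each chosen item reveals a random state. The guarantee allows correlated states, but the policy must know their joint distribution.

Gabillon *et al.* (2013; 2014) learn this distribution over repeated episodes. Their analyses assume that the states are independent, and so do the best current bounds (Agarwal, Ghuge, and Nagarajan 2024; Hu and Ghuge 2026). The assumption fails in the motivating applications, because the answers of one user are correlated, and so are the regions of one image. Gabillon *et al.* (2014) acknowledge this in their Section 3.4, and they attribute to it a large gap between their algorithm and the greedy policy in experiments.

We ask whether adaptive submodularity alone is enough for learning. The unknown distribution then has $2^L-1$ parameters. The competing policy is a decision tree with $2^K$ leaves, and the learner may never reach the same leaf twice. So the conditional probabilities that guide this policy cannot be estimated.

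Our first contribution is to show that they need not be estimated. We prove that adaptive submodularity bounds the *adaptivity gap*, the ratio between the returns of the best policy and the best fixed set. The gap is at most $2/(1-\bar p)$, however strongly the states depend on each other otherwise. It is also $O(\sqrt{\min\{K,B\}})$. The latter bound is tight in $K$, and tight in $B$ up to a factor of $\sqrt{\log B}$.

Second, we derive a regret bound against the optimal adaptive policy. To our knowledge, it is the first polynomial bound of this kind that places no model on the dependence. Its rate in $L$ and $n$ matches the best known rate for independent states, at a smaller approximation factor.

Third, we show that two features of the guarantee of Gabillon *et al.* (2014) are lost with independence. Matching the greedy policy exactly can take exponentially many episodes. Reaching any constant fraction of its return can take $\Omega(L)$ episodes, even if the marginals follow a known one-dimensional logistic model.

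## 2 Adaptive Submodularity and Learning

Let $I=\{1,\dots,L\}$ be the items, where $L\ge2$, and let $K\le L$ be the budget. An item *succeeds* if its state is $1$ and *fails* if its state is $-1$. We identify the state of all items with the random set $\Phi\subseteq I$ of successes. Its distribution is $P$.

An *observation* is a pair $(S,N)$ of disjoint sets, the observed successes and failures. For $i\notin S\cup N$, let
$$p_i(S,N)=P(i\in\Phi\mid S\subseteq\Phi,\ N\cap\Phi=\emptyset).$$
For a set function $G$, we write $G(i\mid S)=G(S+i)-G(S)$, where $S+i=S\cup\{i\}$. Logarithms are natural.

The return for choosing items $A$ is $F(A\cap\Phi)$. The function $F:2^I\to[0,1]$ is known, monotone, and submodular, with $F(\emptyset)=0$. Thus a failure has zero gain, and the gain of a success can be computed without $P$. This is the setting of Equations 10 and 11 of Gabillon *et al.* (2014). The *expected gain* of item $i$ is
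$$g_i(S,N)=p_i(S,N)\,F(i\mid S).$$

**Definition 1.** *The instance $(F,P)$ is adaptive submodular if $g_i(S,N)\ge g_i(S',N')$ for all observations with $S\subseteq S'$ and $N\subseteq N'$, and all $i\notin S'\cup N'$.*

A policy chooses $K$ distinct items, each as a function of the observation so far. For a run of a policy, let $i_k$ be the $k$-th item, let $X_k=\mathbb 1\{i_k\in\Phi\}$, and let $(S_k,N_k)$ be the observation after step $k$. We abbreviate
$$p_k=p_{i_k}(S_{k-1},N_{k-1}),\qquad w_k=F(i_k\mid S_{k-1}),\qquad g_k=p_kw_k .$$
The expected return of the policy is $\mathbb E[F(S_K)]=\mathbb E\sum_k g_k$. We denote an optimal policy by $\pi^*$ and its expected return by $\mathrm{OPT}$. The greedy policy $\pi^g$ maximizes the expected gain at every step. In an adaptive submodular instance, it earns at least $(1-1/e)\mathrm{OPT}$ (Golovin and Krause 2011).

The expected return of a fixed set is
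$$V(A)=\mathbb E[F(A\cap\Phi)],\qquad\text{and}\qquad V^*=\max_{|A|\le K}V(A).$$
The function $V$ is monotone and submodular for every $P$. The adaptivity gap is $\mathrm{OPT}/V^*$.

## 3 Learning with Dependent States

### 3.1 Model

We assume only that $(F,P)$ is adaptive submodular and that $P(Z)>0$ for all $Z\subseteq I$. In episode $t$, a fresh state $\Phi_t\sim P$ is drawn. The learner chooses a set $A_t$ of at most $K$ items, possibly adaptively, and sees only their states. Its *$\alpha$-regret* is
$$R_\alpha(n)=\alpha\, n\,\mathrm{OPT}-\mathbb E\sum_{t=1}^nF(A_t\cap\Phi_t).$$

Two parameters appear in our bounds, and the learner needs to know neither. The first is $\bar p$, the largest value of $p_k$ in any run of $\pi^*$. The second is the smallest $B\ge1$ such that
$$P(Z+i)\le e^B P(Z)\qquad\text{for all } Z\subseteq I,\ i\notin Z. \tag{1}$$
Both measure how close a success can come to being certain. Neither bounds probabilities from below, so an observation may change $p_i$ by an arbitrarily large factor.

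As an example, divide the items into independent genres of size $s\ge3$. For each genre, a user draws a rate uniformly from $[0,1]$ and likes each movie independently at that rate. Let the $j$-th liked movie in a genre have value proportional to $1/j$. After $t$ successes and $u$ failures in a genre, its remaining movies have $p_i=(t+1)/(t+u+2)$ and $g_i\propto1/(t+u+2)$. So the instance is adaptive submodular, its states are strongly correlated, and $B=\log s$.

### 3.2 Algorithm

Algorithm 1 keeps one distribution over the items, samples from it $K$ times, and credits each sampled item with its realized gain. It never estimates $P$.

**Algorithm 1.** Exponential weights on realized gains.

> **Input:** exploration rate $\gamma\in(0,1/2]$
>
> Set $\omega_1(i)=1$ for all $i$, and $c_k=(1-1/K)^{K-k}$ for $k=0,\dots,K$, with $c_K=1$.
>
> **for** $t=1,\dots,n$ **do**
>
> 1. Let $\nu_t(i)=(1-\gamma)\,\omega_t(i)/\sum_j\omega_t(j)+\gamma/L$.
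> 2. Draw $j_1,\dots,j_K$ independently from $\nu_t$. Let $A_{t,k}=\{j_1,\dots,j_k\}$ and choose $A_t=A_{t,K}$.
> 3. Compute $r_k=F(A_{t,k}\cap\Phi_t)-F(A_{t,k-1}\cap\Phi_t)$ for all $k$.
> 4. Let $z_t(i)=\nu_t(i)^{-1}\sum_kc_kr_k\mathbb 1\{j_k=i\}$ and $\omega_{t+1}(i)=\omega_t(i)\exp(\gamma z_t(i)/L)$.

The ingredients of the algorithm are known. The update is that of Exp3 (Auer *et al.* 2002). Repeated sampling from one distribution appears in Pasteris *et al.* (2024), and the weights $c_k$ appear in Nikolaou and Terzi (2026). Those papers compete with the best fixed set. Our contribution is to show that such an algorithm also competes with the best adaptive policy.

### 3.3 Analysis

**Theorem 1.** *Let $(F,P)$ be any instance of our model, and let*
$$\alpha=\Big(1-\frac1e\Big)\max\left\{\frac{1-\bar p}{2},\ \frac1{33\sqrt{\min\{K,B\}}}\right\}.$$
*Then Algorithm 1 satisfies*
$$R_{(1-2\gamma)\alpha}(n)\le\frac{L\log L}{\gamma}\qquad\text{for all } n.$$
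*For $\gamma=\min\{1/2,\sqrt{L\log L/n}\}$, it satisfies $R_\alpha(n)\le3\sqrt{nL\log L}$.*

*Proof.* Appendix A shows by a standard argument that the algorithm competes with $(1-1/e)V^*$. The claim then follows from Theorem 2. ∎

The next theorem is our main result.

**Theorem 2.** *In any instance of our model:*

*(a) Every policy satisfies $\mathbb E\sum_k(1-p_k)g_k\le2V^*$. In particular, $\mathrm{OPT}\le 2V^*/(1-\bar p)$.*

*(b) $\mathrm{OPT}\le33\sqrt{\min\{K,B\}}\;V^*$.*

*Proof.* The details are in Appendix B. The argument has three steps.

First, a failure leaves $F(i\mid S)$ unchanged. So by adaptive submodularity, it cannot raise $p_i$ for any item $i$ that still has value. It follows that turning a failure into a success cannot lower $p_i$.

Second, we simulate the policy on an independent copy of the state, and then choose exactly the items that *failed* in the simulation. Their real states are at least as good as their simulated states. So each of them keeps its simulated gain, except for an overlap in $F$ with the real successes. This proves (a).

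Third, we treat the steps where the policy has inferred that a rarely successful item is likely to succeed. We force a set of rare items to fail and show, by an information bound, that this spoils few such inferences. A greedy set of rare items therefore collects a share of their value. This proves (b). ∎

Part (a) says that adaptivity can win more than a constant factor only through items that are nearly certain to succeed when they are chosen. If no history raises the probability of a success above $1/2$, then a fixed set earns a quarter of the optimum, for all $K$ and $L$. The proof uses only a subset of the items that the policy chooses, so (a) holds under any downward-closed constraint.

Part (b) shows that even near certainty costs little. If all conditional probabilities are at most $1-1/\mathrm{poly}(K)$, the gap is $O(\sqrt{\log K})$.

### 3.4 Logistic Models with Random Parameters

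In Gabillon *et al.* (2014), item $i$ succeeds with log-odds $\mathbf x_i^\top\theta$ for one fixed $\theta$. Suppose instead that each episode has its own $\theta$, drawn from an arbitrary unknown distribution, and that $|\mathbf x_i^\top\theta|\le\Lambda$ for some $\Lambda\ge1$. Inequality (1) holds with exponent $\Lambda$ for every $\theta$, and so it holds for the mixture. Whenever this instance is adaptive submodular, Theorem 1 gives $\alpha=\Omega(1/\sqrt\Lambda)$. The success probabilities themselves can range over a factor of $e^{\Lambda}$.

## 4 Lower Bounds

All instances in this section satisfy the assumptions of Section 3.1. The proofs are in Appendix C.

### 4.1 Adaptivity Gap

**Theorem 3.** *For all integers $16\le s\le K$, there is an instance with $B=O(s\log s)$ and $\mathrm{OPT}=\Omega(\sqrt s)\,V^*$.*

With $s=K$, Theorems 2 and 3 show that the worst-case adaptivity gap is $\Theta(\sqrt K)$. As a function of $B\le K$, it lies between $\Omega(\sqrt{B/\log B})$ and $O(\sqrt B)$.

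### 4.2 Number of Items

**Theorem 4.** *Let $2\le K\le L$. For every learner and every $n$, there is an instance with the following properties. Every item has marginal success probability $1/(2K)$, all conditional success probabilities are at most $1/2$, and $\mathrm{OPT}\ge1/3$. The expected average return of the learner in $n$ episodes is at most*
$$\frac3K+\frac{K+2n}{L}.$$

These marginals follow a logistic model with one constant feature and a known parameter. Still, when $K$ and $L/K$ are large, any constant fraction of $\mathrm{OPT}$ requires $\Omega(L)$ episodes. By Theorem 1, $O(L\log L)$ episodes suffice to reach a constant fraction on the same instances.

### 4.3 Regret Against the Greedy Policy

**Theorem 5.** *Let $K\ge9$ and $n\le2^{K-3}$. For every learner, there is an instance with $L=K+1$ and $B\le2$ on which its expected cumulative regret against $\pi^g$ is at least $e^{-8}n/(64K^3)$.*

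So the regret as defined by Gabillon *et al.* (2014) has no bound of the form $\mathrm{poly}(K,L)\,n^{1-\delta}$, for any $\delta>0$, once the states may be dependent.

## 5 Related Work

Gabillon *et al.* (2013; 2014) prove gap-dependent regret bounds against $\pi^g$ for independent states. Also for independent states, Agarwal, Ghuge, and Nagarajan (2024) obtain $(1-1/e-\varepsilon)$-regret $\tilde O(L\sqrt n)$ against $\pi^*$. Hu and Ghuge (2026) improve this to $\tilde O(\sqrt{Ln})$. Their approximation factor is better than ours, but their arguments require a product distribution.

Bandit algorithms for submodular set functions allow arbitrary dependence (Radlinski, Kleinberg, and Joachims 2008; Streeter and Golovin 2008; Pasteris *et al.* 2024; Nikolaou and Terzi 2026). Their benchmark is the best fixed set. In our model, Theorem 2 converts any such guarantee into one against $\pi^*$.

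For independent states, the adaptivity gap is $e/(e-1)$ under a matroid constraint (Asadpour and Nazerzadeh 2016) and $2$ under prefix-closed constraints (Bradac, Singla, and Zuzic 2019). We borrow two ideas from Gupta, Nagarajan, and Singla (2017) and Bradac *et al.* (2019): simulating a policy on an independent state, and charging the overlap to the real return. Their analysis needs the real and simulated states of the next item to have the same conditional distribution. Our Lemma 2 and the restriction to simulated failures replace that property.

For dependent states without adaptive submodularity, the gap can be linear in $L$ (Asadpour and Nazerzadeh 2016). Tang (2019) bounds it by worst-case ratios between the expected gains of one item under different conditional distributions. Fujii and Sakaue (2019) bound it by submodularity and supermodularity ratios. Theorem 2 involves none of these quantities.

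## 6 Conclusions

In the model of Gabillon *et al.* (2014), adaptive submodularity is enough for efficient learning. When successes are never close to certain, a constant fraction of the optimal adaptive return can be earned with regret $\tilde O(\sqrt{Ln})$ under arbitrary dependence.

Three questions remain open. We do not reach the factor $1-1/e$, and our lower bounds do not exclude it. Theorem 3 limits only learners that are non-adaptive within an episode, so another learner might obtain an absolute constant for all $B$. Finally, our proof needs failures to have zero gain. This matches the analysis of Gabillon *et al.* (2014), but it excludes the small reward for failures in their experiments.

## References

- Agarwal, A.; Ghuge, R.; and Nagarajan, V. 2024. Semi-bandit learning for monotone stochastic optimization. In *FOCS*. Extended version with Z. Zhuo, arXiv:2312.15427.
- Asadpour, A., and Nazerzadeh, H. 2016. Maximizing stochastic monotone submodular functions. *Management Science* 62(8):2374–2391.
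- Auer, P.; Cesa-Bianchi, N.; Freund, Y.; and Schapire, R. 2002. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32(1):48–77.
- Bradac, D.; Singla, S.; and Zuzic, G. 2019. (Near) optimal adaptivity gaps for stochastic multi-value probing. In *APPROX/RANDOM*.
- Fortuin, C.; Kasteleyn, P.; and Ginibre, J. 1971. Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics* 22:89–103.
- Fujii, K., and Sakaue, S. 2019. Beyond adaptive submodularity: Approximation guarantees of greedy policy with adaptive submodularity ratio. In *ICML*.
- Gabillon, V.; Kveton, B.; Wen, Z.; Eriksson, B.; and Muthukrishnan, S. 2013. Adaptive submodular maximization in bandit setting. In *NIPS*.
- Gabillon, V.; Kveton, B.; Wen, Z.; Eriksson, B.; and Muthukrishnan, S. 2014. Large-scale optimistic adaptive submodularity. In *AAAI*.
- Golovin, D., and Krause, A. 2011. Adaptive submodularity: Theory and applications in active learning and stochastic optimization. *JAIR* 42:427–486.
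- Gupta, A.; Nagarajan, V.; and Singla, S. 2017. Adaptivity gaps for stochastic probing: Submodular and XOS functions. In *SODA*.
- Hu, T., and Ghuge, R. 2026. Near-optimal regret bounds for monotone stochastic optimization under semi-bandit feedback. arXiv:2610.17320.
- Nikolaou, I., and Terzi, E. 2026. Efficient online submodular maximization with bandit feedback. arXiv:2611.11808.
- Pasteris, S.; Rumi, A.; Vitale, F.; and Cesa-Bianchi, N. 2024. Sum-max submodular bandits. In *AISTATS*.
- Radlinski, F.; Kleinberg, R.; and Joachims, T. 2008. Learning diverse rankings with multi-armed bandits. In *ICML*.
- Streeter, M., and Golovin, D. 2008. An online algorithm for maximizing submodular functions. In *NIPS*.
- Tang, S. 2019. Price of dependence: Stochastic submodular maximization with dependent items. arXiv:1905.09719.

## A Proof of Theorem 1

Let $\rho_t=\sum_kc_kr_k$ in episode $t$. Since $\sum_kr_k\le1$, we have $\sum_i\nu_t(i)z_t(i)=\rho_t\le1$. Hence $\gamma z_t(i)/L\le1$ and $\nu_t(i)z_t(i)^2\le z_t(i)$.

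Let $W_t=\sum_i\omega_t(i)$. We use $e^x\le1+x+x^2$ for $x\le1$, and $\omega_t(i)/W_t\le\nu_t(i)/(1-\gamma)$, to get
$$\log\frac{W_{t+1}}{W_t}\le\frac{\gamma}{(1-\gamma)L}\Big(\rho_t+\frac\gamma L\sum_iz_t(i)\Big).$$
For every item $j$, we also have $\log(W_{n+1}/W_1)\ge(\gamma/L)\sum_tz_t(j)-\log L$. Let $U=\max_j\mathbb E\sum_tz_t(j)$. Summing over $t$ and taking expectations gives
$$(1-2\gamma)\,U\le\sum_t\mathbb E[\rho_t]+\frac{L\log L}{\gamma}. \tag{2}$$

Let $V_{t,k}=\mathbb E[V(A_{t,k})]$ and $Q_t=\frac1K\sum_{k=1}^Kc_kV_{t,k-1}\ge0$. Since $c_{k-1}=(1-1/K)c_k$ and $V_{t,0}=0$,
$$\mathbb E[\rho_t]+Q_t=\sum_{k=1}^K(c_kV_{t,k}-c_{k-1}V_{t,k-1})=V_{t,K}. \tag{3}$$

Given the earlier episodes, $\Phi_t,j_1,\dots,j_K$ are independent. Therefore
$$\mathbb E[z_t(j)]=\sum_kc_k\,\mathbb E[V(j\mid A_{t,k-1})].$$
Let $O$ be a set of size $K$ with $V(O)=V^*$. By monotonicity and submodularity, $\sum_{j\in O}V(j\mid A)\ge V^*-V(A)$ for every $A$. Moreover, $\frac1K\sum_{k=1}^Kc_k\ge1-1/e$. Averaging over $j\in O$ gives
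$$U\ge(1-1/e)\,nV^*-\sum_tQ_t. \tag{4}$$

Combining (2), (3), and (4), the expected total return is
$$\sum_tV_{t,K}\ge(1-2\gamma)(1-1/e)\,nV^*-\frac{L\log L}\gamma .$$
Theorem 2 gives $(1-1/e)V^*\ge\alpha\,\mathrm{OPT}$, which proves the first claim.

It follows that $R_\alpha(n)\le2\gamma n+L\log L/\gamma$. This proves the second claim when $n\ge4L\log L$. For smaller $n$, we have $R_\alpha(n)\le n\le2\sqrt{nL\log L}$. ∎

## B Proof of Theorem 2

Fix a policy and run it on $\Phi$. Let $\Phi'$ be an independent copy of $\Phi$, and let $\mathbb E'$ denote expectation over $\Phi'$ alone. Define
$$\mu_i=P(i\in\Phi),\qquad D=\min\{K,B\},\qquad q=\frac1{8\sqrt D}.$$
An item $i$ is *rare* if $\mu_i\le q$.

Part (a) is Lemma 4. For part (b), note that every step $k$ belongs to at least one of three classes.

1. Steps with $p_k<1/2$. Here $g_k\le2(1-p_k)g_k$. By Lemma 4, these steps contribute at most $4V^*$ to $\mathbb E\sum_kg_k$.
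2. Steps where $i_k$ is not rare. Here $g_k\le8\sqrt D\,\mu_{i_k}g_k$. By Lemma 5, they contribute at most $8\sqrt D\,V^*$.
3. Steps where $p_k\ge1/2$ and $i_k$ is rare. By Lemma 7, they contribute at most $(1+20\sqrt D)V^*$.

The total is at most $(5+28\sqrt D)V^*\le33\sqrt D\,V^*$. ∎

**Lemma 1.** *Let $i,j\notin S\cup N$ be distinct, and let $F(i\mid S)>0$. Then*
$$p_i(S,N+j)\le p_i(S,N)\le p_i(S+j,N).$$

*Proof.* Dividing $g_i(S,N+j)\le g_i(S,N)$ by $F(i\mid S)$ gives the first inequality. The middle term is an average of the outer terms with positive weights, which gives the second. ∎

**Lemma 2.** *Let $(Z,M)$ be an observation, $A\subseteq M$, and $i\notin Z\cup M$. Then*
$$V(i\mid A)\ge p_i(Z,M)\;\mathbb E'\big[F(i\mid Z\cup(A\cap\Phi'))\big].$$

*Proof.* Let $T=A\cap\Phi'$, so that $V(i\mid A)=\mathbb E'[g_i(T,A\setminus T)]$. The observation $(Z\cup T,M\setminus T)$ extends $(T,A\setminus T)$. Hence
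$$g_i(T,A\setminus T)\ge p_i(Z\cup T,M\setminus T)\,F(i\mid Z\cup T).$$
It suffices to show that $p_i(Z\cup T,M\setminus T)\ge p_i(Z,M)$ when $F(i\mid Z\cup T)>0$. In that case, $F(i\mid S)>0$ for all $S\subseteq Z\cup T$. Start from $(Z,M)$ and change the items of $T$ from failures to successes, one at a time. By Lemma 1, no change decreases $p_i$. ∎

**Lemma 3.** *For every run of the policy and every set $T$,*
$$\sum_kX_k\big[w_k-F(i_k\mid S_{k-1}\cup T)\big]\le F(T).$$

*Proof.* The sum telescopes to $F(S_K)-F(S_K\cup T)+F(T)$, and $F$ is monotone. ∎

**Lemma 4.** $\mathbb E\sum_k(1-p_k)g_k\le2\,\mathbb E[V(N_K)]\le2V^*$.

*Proof.* Let
$$u_k=\mathbb E'\big[F(i_k\mid S_{k-1}\cup(N_{k-1}\cap\Phi'))\big]\le w_k .$$
This quantity is determined by the history before step $k$. Lemma 2, with $Z=S_{k-1}$ and $A=M=N_{k-1}$, gives
$$V(N_K)=\sum_k(1-X_k)\,V(i_k\mid N_{k-1})\ge\sum_k(1-X_k)\,p_ku_k .$$
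Therefore $\mathbb E\sum_k(1-p_k)p_ku_k\le\mathbb E[V(N_K)]$.

By submodularity, $u_k\ge\mathbb E'[F(i_k\mid S_{k-1}\cup T)]$ for $T=N_K\cap\Phi'$. So Lemma 3 gives
$$\mathbb E\sum_k(1-p_k)p_k(w_k-u_k)\le\mathbb E\sum_kX_k(w_k-u_k)\le\mathbb E\,\mathbb E'[F(T)]=\mathbb E[V(N_K)].$$
Adding the two bounds proves the claim. ∎

**Lemma 5.** $\mathbb E\sum_k\mu_{i_k}g_k\le V^*$.

*Proof.* By submodularity,
$$F(S_K\cap\Phi')=\sum_kX_k\mathbb 1\{i_k\in\Phi'\}\,F(i_k\mid S_{k-1}\cap\Phi')\ge\sum_kX_k\mathbb 1\{i_k\in\Phi'\}\,w_k .$$
The left side has mean $\mathbb E[V(S_K)]\le V^*$. The right side has mean $\mathbb E\sum_k\mu_{i_k}g_k$. ∎

For a fixed set $A$ and a step with $i_k\notin A$, define
$$\tilde p_k=p_{i_k}(S_{k-1}\setminus A,\ N_{k-1}\cup A).$$
This is the success probability when all of $A$ is declared to have failed. Step $k$ is *blocked by $A$* if $p_k\ge1/2$, and either $i_k\in A$ or $\tilde p_k<1/4$.

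**Lemma 6.** *If $A$ is a fixed set of rare items, then the expected number of steps blocked by $A$ is at most $5\sqrt D\,|A|$.*

*Proof.* **Case $D=K$.** Let $\mathcal E=\{A\cap\Phi\ne\emptyset\}$, so that $P(\mathcal E)\le q|A|$. Let $e_k$ be the probability of $\mathcal E$ given the history before step $k$. A blocked step has $e_k\ge1/4$, for one of three reasons:

- If $i_k\in A$, then $e_k\ge p_k\ge1/2$.
- If $S_{k-1}\cap A\ne\emptyset$, then $e_k=1$.
- Otherwise, $\tilde p_k$ is the success probability given the history and the complement of $\mathcal E$. Hence $p_k\le e_k+\tilde p_k$.

By Markov's inequality, each step is blocked with probability at most $4q|A|$. The expected number of blocked steps is thus at most $4Kq|A|=\sqrt D\,|A|/2$.

**Case $D=B$.** Extend the run after step $K$ by choosing the remaining items of $A$ in a fixed order. Let $y$ be the final observation. Let $\tilde y$ be obtained from $y$ by declaring all items of $A$ to be failures. Write $P(y)$ for the probability that a state agrees with $y$. Applying (1) once for each success in $A$, and summing over the unobserved items, gives
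$$P(y)\le e^{B|A\cap\Phi|}P(\tilde y).$$

By the chain rule, $P(y)=\Pi_A\Pi$. Here $\Pi_A$ is the product of the conditional probabilities of the outcomes at the steps that choose an item of $A$, and
$$\Pi=\prod_{k\le K:\ i_k\notin A}p_k^{X_k}(1-p_k)^{1-X_k}.$$
Let $\tilde\Pi$ be the same product with $\tilde p_k$ in place of $p_k$. Conditioning on $A$ first gives $P(\tilde y)=P(A\cap\Phi=\emptyset)\,\tilde\Pi\le\tilde\Pi$. Therefore
$$\log(\Pi/\tilde\Pi)\le B\,|A\cap\Phi|+\log(1/\Pi_A). \tag{5}$$

The mean of the left side of (5) is $\mathbb E\sum_{k\le K:\,i_k\notin A}\mathrm{kl}(p_k,\tilde p_k)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

Every $j\in A$ is chosen exactly once. Its contribution to $\mathbb E\log(1/\Pi_A)$ is the entropy of its state given the history before it is chosen. This is at most the unconditional entropy, which is at most $\mu_j\log(e/\mu_j)\le q\log(e/q)$. Since $B\ge1$,
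$$\log(e/q)=1+\log8+\tfrac12\log B\le3.1B.$$
So the mean of the right side of (5) is at most $4.1Bq|A|$.

By Pinsker's inequality, a blocked step with $i_k\notin A$ has $\mathrm{kl}(p_k,\tilde p_k)\ge2(1/4)^2=1/8$. The expected number of these steps is therefore at most $32.8Bq|A|$. The expected number of blocked steps with $i_k\in A$ is at most
$$2\,\mathbb E\sum_kp_k\mathbb 1\{i_k\in A\}\le2\,\mathbb E|A\cap\Phi|\le2q|A|.$$
The total is at most $35Bq|A|\le5\sqrt D\,|A|$. ∎

**Lemma 7.** *Let $J$ be the set of steps where $p_k\ge1/2$ and $i_k$ is rare. Then*
$$\mathbb E\sum_{k\in J}g_k\le(1+20\sqrt D)\,V^*.$$

*Proof.* We may assume that some item is rare. Let $A_0=\emptyset$. For $m=1,\dots,K$, let $A_m=A_{m-1}+a_m$, where $a_m$ maximizes $V(a\mid A_{m-1})$ over all rare items $a$. Repetitions are allowed. Let $v_m=V(a_m\mid A_{m-1})$ and $v_{K+1}=0$. By submodularity, $v_1\ge\dots\ge v_{K+1}$. Moreover, $\sum_mv_m=V(A_K)\le V^*$.

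Let
$$u_k=\mathbb E'\big[F(i_k\mid S_{k-1}\cup(A_K\cap\Phi'))\big]\le w_k .$$
Lemma 3, with $T=A_K\cap\Phi'$, gives $\mathbb E\sum_kp_k(w_k-u_k)\le V^*$. It remains to show that $\mathbb E\sum_{k\in J}u_k\le20\sqrt D\,V^*$.

Fix $0\le m<K$, and suppose that $k\in J$ is not blocked by $A_m$. Apply Lemma 2 with $A=A_m$, $Z=S_{k-1}\setminus A_m$, and $M=N_{k-1}\cup A_m$. Together with submodularity, it gives
$$v_{m+1}\ge V(i_k\mid A_m)\ge u_k/4 .$$

Let $H(\tau)$ be the expected number of steps $k\in J$ with $u_k>4\tau$. If $\tau\ge v_{m+1}$, then all of these steps are blocked by $A_m$. So Lemma 6 gives $H(\tau)\le5\sqrt D\,m$. This bound also holds for $m=K$, because $H\le K$. Hence
$$\mathbb E\sum_{k\in J}u_k=4\int_0^\infty H(\tau)\,d\tau\le20\sqrt D\sum_{m=1}^Km\,(v_m-v_{m+1})=20\sqrt D\,V(A_K).\qquad∎$$

## C Proofs of the Lower Bounds

To verify Definition 1, it suffices to add one observed item at a time. We may assume that a learner always chooses $K$ distinct items, since extra items never lower its return.

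### C.1 Proof of Theorem 3

**Instance.** Let $q=s^{-1/2}$, $b=q/s^2$, and $\eta=b^{s+2}$. There are $M=\lceil qK\rceil$ independent groups of $s$ items. Note that $M\le2qK\le K/2$.

Each group is *on* with probability $q$. Given its status, its items succeed independently, with probability $1-\eta$ if it is on and $b$ otherwise. Thus $B\le\log(1/\eta)=O(s\log s)$.

The function $F$ is additive over the groups. After $t$ successes in a group, the next one adds $w(t)$, where
$$w(0)=2/q,\qquad w(t)=(1+1/s)^{1-t}\in[1/e,1]\quad\text{for }1\le t<s .$$
Rescaling $F$ to $[0,1]$ does not change the gap.

**Adaptive submodularity.** Let $p(t,u)$ be the success probability after $t$ successes and $u$ failures in the same group. A failure lowers the posterior probability that the group is on, and so it lowers $p$. For successes, there are three cases.

- If $u\ge1$, the posterior odds of being on are at most $2\eta b^{-s}=2b^2\le b/s$. So $b\le p(t,u)\le(1+1/s)b$.
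- If $u=0$ and $t\ge1$, the posterior odds of being off are at most $2b/q=2/s^2$. So $p(t,0)\ge1-3/s^2\ge(1+1/s)^{-1}$.
- Finally, $p(0,0)\ge q/2$.

In every case, $p(t+1,u)/p(t,u)\le w(t)/w(t+1)$, as required.

**Fixed sets.** A set with $a$ items in a group has a success there with probability at most $q+ab$. Its expected return from the group is therefore at most
$$(2/q)(q+ab)+a(q+b)\le2+2qa .$$
Hence $V^*\le2M+2qK\le6qK$.

**An adaptive policy.** Choose one item from each group. Then choose as many further items as possible from the $Y$ groups where that item succeeded. The variable $Y$ is binomial, and $\mathbb EY\ge q^2K/2=K/(2s)\ge1/2$. By the Paley–Zygmund inequality,
$$P(Y\ge\mathbb EY/2)\ge\frac14\cdot\frac{\mathbb EY}{1+\mathbb EY}\ge\frac1{12}.$$
On this event, the second phase has at least $\min\{K/2,\,(s-1)K/(4s)\}\ge K/8$ items. Given the first phase, each of them succeeds with probability at least $1/2$, and each success adds at least $1/e$. So $\mathrm{OPT}\ge K/(192e)=\Omega(\sqrt s)\,V^*$. ∎

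### C.2 Proof of Theorem 4

**Instance.** Let $F(S)=\min\{1,|S|\}$ and $q=1/(2K)$. Before the first episode, make each item *special* independently with probability $K/L$, and *ordinary* otherwise.

In each episode, draw independent Bernoulli variables $Y$, $\xi_i$, and $\zeta_i$ with means $\rho$, $q$, and $1/K$. The states are as follows.

- A special item succeeds if and only if $\xi_i=1$.
- If $Y=0$, an ordinary item succeeds if and only if $\xi_i=\zeta_i=1$.
- If $Y=1$, ordinary items succeed according to independent fair coins.

Choose $\rho$ so that $\rho/2+(1-\rho)q/K=q$. Then $0<\rho\le2q$, all marginals equal $q$, and all conditional success probabilities are at most $1/2$. A success makes all gains zero, and a failure cannot raise the posterior of $Y=1$. So the instance is adaptive submodular for every assignment of types.

**The learner.** Call a chosen item *exposed* if $Y=1$ or $\xi_i=1$. A chosen item that is not exposed fails whatever its type. We help the learner by revealing $Y$, whether each chosen item is exposed, and the type of each exposed item. Given all this information, every item that has never been exposed is still special with probability $K/L$.

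Exposure does not depend on the type, and an episode has at most $K(\rho+q)\le3/2$ exposures in expectation. So at most $3nK/(2L)$ special items are exposed in $n$ episodes, in expectation. In any one episode, the learner therefore chooses at most $K^2/L+3nK/(2L)$ special items in expectation.

The return is at most $Y$, plus the number of ordinary successes when $Y=0$, plus the number of special successes. Its expectation is at most
$$2q+q+q\Big(\frac{K^2}L+\frac{3nK}{2L}\Big)\le\frac12\Big(\frac3K+\frac{K+2n}L\Big).$$

The number of special items is binomial with integer mean $K$, so it is at least $K$ with probability at least $1/2$. Hence some assignment with at least $K$ special items gives an average return of at most twice the last bound. For that assignment, $\mathrm{OPT}\ge1-(1-q)^K\ge1-e^{-1/2}>1/3$. ∎

### C.3 Proof of Theorem 5

We use the FKG inequality (Fortuin, Kasteleyn, and Ginibre 1971). It states that if $Q$ is a positive distribution on a Boolean cube and $\log Q$ is supermodular, then any two nondecreasing functions have nonnegative covariance under $Q$.

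**Instance.** Let $m=K-1\ge8$ and $\rho=1/(16m^2)$. There are $m$ *keys* and two further items, $a$ and $b$. The success vector $x\in\{0,1\}^m$ of the keys has distribution $P_0(x)\propto\exp(|x|^2/(2m^2))$, where $|x|$ is the number of ones.

Fix $\sigma:\{0,1\}^m\to\{-1,1\}$. Given $x$, the items $a$ and $b$ succeed independently with probabilities $\rho h_a(x)$ and $\rho h_b(x)$, where
$$h_a(x)=1+\frac{|x|+\sigma(x)/2}m,\qquad h_b(x)=1+\frac{|x|-\sigma(x)/2}m .$$
Both functions are nondecreasing and lie in $[1/2,3]$. Flipping one key changes each of them by a factor of at most $e^{4/m}$. In particular, $B\le2$.

Let $F(S)=1$ if $S$ contains $a$ or $b$, and $F(S)=1-e^{-8|S|/m}$ otherwise.

**Adaptive submodularity.** After $a$ or $b$ succeeds, all gains are zero. Before that, the posterior of $x$ is proportional, on a subcube, to
$$Q(x)=P_0(x)\prod_{c\in\{a,b\}\cap N}(1-\rho h_c(x)).$$
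The mixed second differences of $\log P_0$ equal $1/m^2=16\rho$, and each $\log(1-\rho h_c)$ lies in $[-4\rho,0]$. So $\log Q$ is supermodular.

Every $p_i$ is the posterior mean of a nondecreasing function of $x$. A failure multiplies the posterior by a nonincreasing function. By FKG, it cannot increase $p_i$.

Flipping one key changes $\log Q$ by at most $2/m$. So the posteriors of the other keys given $x_j=1$ and given $x_j=0$ differ by a factor of at most $e^{4/m}$. It follows that
$$p_i(S+j,N)\le e^{8/m}p_i(S,N+j)\le e^{8/m}p_i(S,N).$$
The success of key $j$ multiplies $F(i\mid S)$ by $e^{-8/m}$, so the expected gain does not increase.

**The greedy policy.** While only keys have been observed, an unchosen key succeeds with probability at least $0.4$. Since $1-e^{-8/m}\ge4/m$, its gain exceeds the gains of $a$ and $b$. So $\pi^g$ chooses all keys and then the more likely of $a$ and $b$.

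Every policy omits exactly one item. Define its *loss* as $\mathbb E[F(\Phi)]$ minus its expected return. Let $\psi(x)=P_0(x)e^{-8|x|/m}$. Let $h_-(x)$ and $h_+(x)$ be the smaller and larger of $h_a(x)$ and $h_b(x)$, so that $h_+-h_-=1/m$. The loss of $\pi^g$ is $\sum_x\lambda(x)$, where
$$\lambda(x)=\psi(x)\,\rho h_-(x)\,(1-\rho h_+(x)).$$

**Any other policy.** Fix a deterministic policy. Let $o(x)$ be the item it omits when the keys are $x$ and both $a$ and $b$ fail. Changing the state of the omitted item does not change the run. We assign a part of the loss to each $x$.

- If $o(x)$ is the less likely of $a$ and $b$, consider the state with keys $x$ where it succeeds and the other fails. This state contributes $\lambda(x)$.
- If $o(x)$ is the more likely of the two, the corresponding state contributes $\lambda(x)+\psi(x)\rho/m$.
- If $o(x)$ is a key $j$, let $x^0$ and $x^1$ be $x$ with coordinate $j$ set to $0$ and $1$. Then $o(x^0)=o(x^1)=j$. The state with keys $x^1$ where $a$ and $b$ fail contributes at least $(3/m)P_0(x^1)e^{-8|x^0|/m}$. Assign half of this to each of $x^0$ and $x^1$. Then $x$ receives at least $1.5\,\psi(x)/m\ge\lambda(x)+\psi(x)\rho/m$.

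No loss is counted twice. So the regret of the policy against $\pi^g$ is at least
$$\frac{\rho e^{-8}}m\;P_0\big(o(x)\text{ is not the less likely of }a\text{ and }b\big).$$

**The learner.** Draw $\sigma$ uniformly at random, and reveal the full state after each episode. The distribution of the keys does not depend on $\sigma$. So if $x$ has not occurred before, $\sigma(x)$ is still uniform given the learner's history and internal randomness. The item $o(x)$ is then wrong with probability at least $1/2$.

The vectors that have occurred have $P_0$-mass at most $n\,e^{1/2}2^{-m}<1/2$. Hence the expected regret in every episode is at least $\rho e^{-8}/(4m)=e^{-8}/(64m^3)$. Some fixed $\sigma$ attains the resulting bound on the cumulative regret. ∎
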